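# Information Leakage in Zero-Error Source Coding with Quantum Codewords: An Exponential Separation from Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For zero-error source coding with a confusion graph and classical codewords, Liu et al. showed that the optimal maximal leakage rate equals the optimal fixed-length compression rate, and that one code can approach both. We show that both conclusions fail exponentially when codewords are finite-dimensional quantum states and sequences that must be distinguished receive orthogonal states. For every $m$ we construct a graph for which every code needs at least $m$ qubits per symbol, while a symbol-by-symbol code leaks at most $\log m+10$ bits per symbol. No symbol-by-symbol pure-state code can give a gap of larger order. For a related graph, every code with nearly optimal leakage has exponentially more than the optimal rate. For every graph, the leakage rate equals the variable-length compression rate with classical messages and arbitrary shared entanglement. This yields a promise problem on which maximally entangled states are exponentially worse than general entangled states, for protocols that never err but may abort.

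## I. Introduction

This paper asks whether a zero-error description of a source must reveal as many bits as it occupies.

A zero-error source coding problem is specified by a confusion graph $\Gamma$, whose edges join the symbols that the receiver has to tell apart. For sequences, the relevant graph is the OR power of $\Gamma$ in Körner's model [2], and the AND power in Witsenhausen's model with side information [3]. In the first model, the best fixed-length rate is $\log\chi_f(\Gamma)$, where $\chi_f$ is the fractional chromatic number [4].

An adversary who sees the codeword becomes better at guessing the source. Maximal leakage [5], [6] is the logarithm of the largest factor by which its success probability can grow. Liu et al. [1] proved that the least leakage per symbol is also $\log\chi_f(\Gamma)$. They concluded that fixed-length coding has no trade-off between compression and leakage.

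Quantum resources can shorten zero-error descriptions considerably [7], [8], and maximal leakage extends to quantum encodings [9]. Size and leakage are now less tightly linked. For example, two pure states at a small angle $\theta$ occupy a whole qubit but leak only $\log(1+\sin\theta)$ bits. This alone separates nothing, because the designer is free to choose other states. The question is whether a confusion graph can *force* every code to have a huge dimension while still admitting a code that leaks little. We show that it can.

The one-letter leakage optimum is the graph parameter $\Sigma$ that Duan and Winter [10] introduced as a channel simulation cost. Mghirbi and Douglas [11] revisit it in their work on multiplicative Rényi-type graph parameters. Haviv [12] showed that rank parameters can far exceed the Lovász number. That does not answer our question, since the Lovász number only bounds $\Sigma$ from below.

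The answer also bears on which shared state is the best aid to communication. Coudron and Harrow [13] proved that maximally entangled states are optimal up to a constant factor for bounded-error communication complexity, including promise problems. Lalonde [14] showed that they do not suffice for all perfect strategies in nonlocal games, and Mančinska [15] transferred such separations to one-shot zero-error channel coding. We know of no earlier exponential separation between the two resources in zero-error communication complexity, nor between $\Sigma$ and the dimension of the best code.

*Contributions and organization:* Section II sets up the model. The results are as follows.

1) In Section III we construct graphs with compression rate $\Theta(m)$ and leakage rate at most $\log m+10$ (Theorem 1). This is the main result. The order of the gap is optimal for symbol-by-symbol pure-state schemes.

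2) In Section IV-A we prove a compression–leakage trade-off at every block length (Theorem 2). Optimizing either quantity can make the other exponentially larger than its optimum.

3) In Sections IV-B and IV-C we identify the leakage rate with the entanglement-assisted variable-length compression rate (Theorem 3). On our graphs, maximally entangled states need exponentially more communication. For the associated promise problem, this remains true with interaction and quantum messages (Theorem 4).

Our converse uses Haemers' rank method [16], in a block form related to [17]. One ingredient, Lemma 2, is close to the polynomial arguments on the hypercube in [18], [19]. The new step chains this ingredient across geometrically growing scales, so that exponentially small components of the codewords become indispensable.

*Notation:* Logarithms have base 2. We write $[n]=\{1,\dots,n\}$ and $[a:b]=\{a,\dots,b\}$. The Hamming distance is $d_H$, and $A\preceq B$ means that $B-A$ is positive semidefinite. All Hilbert spaces are finite-dimensional. Other standard notions are collected in Appendix A.

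## II. System Model and Problem Formulation

**Source coding with quantum codewords:** Let $\Gamma$ be a graph on the source alphabet $\mathcal X$, and let $\Gamma_t$ be its $t$-th OR power. A *scheme* of length $t$ and dimension $d$ assigns a density operator $\rho_x$ on $\mathbb C^d$ to each $x\in\mathcal X^t$. Its rate is $t^{-1}\log d$. It is *valid* if

$$\rho_x\rho_{x'}=0\quad\text{whenever }x,x'\text{ are adjacent in }\Gamma_t. \tag{1}$$

Equivalently, for each reference sequence $x'$ the receiver has a test that always accepts when the source is $x'$, and always rejects when the source is adjacent to $x'$. For diagonal states, (1) is the validity condition of [1].

The test may depend on $x'$. If the receiver instead had to output a classical independent set containing the source, its measurement would define a classical scheme, and the leakage could not fall below the value in [1].

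**Leakage to a measuring adversary:** The source is i.i.d. with law $P_X$. The adversary intercepts the codeword and guesses the sequence with a measurement $E=(E_x)$. The leakage is

$$
\begin{aligned}
L(\rho)&=\log\max_{P_X}\frac{\max_E\sum_xP_{X^t}(x)\operatorname{tr}(\rho_xE_x)}{\max_xP_{X^t}(x)}
=\log\max_E\sum_x\operatorname{tr}(\rho_xE_x)\\
&=\log\min\{\operatorname{tr}\sigma:\ \rho_x\preceq\sigma\text{ for all }x\}.
\end{aligned}\tag{2}
$$

The second equality holds because the uniform law is a maximizer. The third is semidefinite programming duality [20]. This is the maximal quantum leakage of [9]. Taking $\sigma=I$ gives $L(\rho)\le\log d$. If $g$ of the states are pairwise orthogonal, then $L(\rho)\ge\log g$.

Among valid schemes of length one, let $\Sigma(\Gamma)$ be the infimum of $2^{L(\rho)}$, and let $\xi(\Gamma)$ be the least dimension. (The convention of [10], [11] uses the complementary graph.) The leakage rate and the compression rate are

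$$\mathcal L_q(\Gamma)=\lim_{t\to\infty}\frac{\log\Sigma(\Gamma_t)}t,\qquad \mathcal R_q(\Gamma)=\lim_{t\to\infty}\frac{\log\xi(\Gamma_t)}t .$$

Tensor products of valid schemes are valid, so both limits exist by subadditivity. We have $\mathcal L_q\le\mathcal R_q\le\log\chi_f(\Gamma)$.

## III. Maximal Leakage Rate: Separation from Compression

**Theorem 1.** *For every integer $m\ge1$ there is an explicit graph $\Delta_m$ on $2^{960m^2}$ vertices with*

$$\mathcal L_q(\Delta_m)\le\log m+10,\qquad m\le\mathcal R_q(\Delta_m)\le14m .$$

*One symbol-by-symbol pure-state scheme meets both upper bounds. Every valid scheme of length $t$ has dimension at least $2^{mt}$, even if (1) is required only on the edges of the AND power.*

Set

$$r=20m,\qquad S=8m,\qquad n=2^S,\qquad D=2rn .$$

A source symbol is a tuple $x=(u,z_0,\dots,z_{S-1})$ with $u\in[n]^{2r}$ and $z_s\in\{0,1\}^{4r}$. Thus $\log|\mathcal X|=6rS=960m^2$. Define the weighted distance

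$$\delta(x,x')=d_H(u,u')+\sum_{s=0}^{S-1}2^s\,d_H(z_s,z'_s).$$

Two symbols are adjacent in $\Delta_m$ exactly when $\delta(x,x')=D$.

The proof needs four lemmas. The first gives the scheme.

**Lemma 1.** *The graph $\Delta_m$ has a valid pure-state scheme of length one with dimension at most $2^{14m}$ and $2^{L(\rho)}\le780m$.*

*Proof.* Let $e_1,\dots,e_n$ be the standard basis of $\mathbb C^n$, and let $(-1)^z$ be the sign vector of a binary word $z$. Put

$$\psi_x=\frac1{\sqrt D}\Big[(e_{u_1}\oplus\dots\oplus e_{u_{2r}})\ \oplus\ \bigoplus_{s=0}^{S-1}2^{(s-1)/2}(-1)^{z_s}\Big]. \tag{3}$$

Then

$$D\langle\psi_x,\psi_{x'}\rangle=2r-d_H(u,u')+\sum_{s=0}^{S-1}2^s\big(2r-d_H(z_s,z'_s)\big)=D-\delta(x,x').$$

So the $\psi_x$ are unit vectors, and $\rho_x=\psi_x\psi_x^*$ is valid. The dimension is $2rn+4rS\le43m\,2^{8m}\le2^{14m}$.

The space in (3) has $S+1$ summands. Let $d_i$ be the dimension of summand $i$, and let $w_i$ be the squared norm of $\psi_x$ in it. These do not depend on $x$. For $u$ we have $(d_i,w_i)=(2rn,1/n)$, and for $z_s$ we have $(d_i,w_i)=(4r,2^{s-S})$. Hence

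$$Z:=\sum_i\sqrt{d_iw_i}\le\sqrt{2r}+2\sqrt r\sum_{j\ge1}2^{-j/2}=(2+3\sqrt2)\sqrt r .$$

Let $\sigma$ act on summand $i$ as the scalar $Z\sqrt{w_i/d_i}$. Then $\psi_x^*\sigma^{-1}\psi_x=1$, which implies $\rho_x\preceq\sigma$. Finally, $\operatorname{tr}\sigma=Z^2\le39r=780m$. ∎

For the converse we build a matrix that is supported on the edges of $\Delta_m$ but acts as the identity on almost the whole space. We begin with one binary block, where a whole range of distances is allowed.

**Lemma 2.** *There is a real matrix $B$ indexed by $\{0,1\}^{2r}$ such that $B(z,z')=0$ whenever $d_H(z,z')<r$, and $B$ fixes pointwise a subspace of dimension at least $(1-2e^{-r/4})2^{2r}$.*

*Proof.* Since $r$ is even, exactly $r+1$ integers $w$ satisfy $|w-r|\le r/2$. Choose a polynomial $p$ of degree at most $r$ with $p(w)=(-1)^w$ at these integers. With $|a|$ denoting Hamming weight and addition taken modulo 2, set

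$$B(z,z')=2^{-2r}\sum_{a\in\{0,1\}^{2r}}p(|a|)\,(-1)^{a\cdot(z+z'+\mathbf 1)} .$$

The function $p(|a|)$ is a linear combination of monomials, each involving at most $r$ coordinates of $a$. If $d_H(z,z')<r$, then $z+z'+\mathbf 1$ has more than $r$ ones. Each monomial omits one of these coordinates, and summing over that coordinate gives zero. Thus $B(z,z')=0$.

The character $z\mapsto(-1)^{a\cdot z}$ is an eigenvector of $B$ with eigenvalue $(-1)^{|a|}p(|a|)$. This equals 1 when $\big||a|-r\big|\le r/2$. By Hoeffding's inequality, the remaining characters form a fraction at most $2e^{-r/4}$. ∎

The next lemma reduces the range of distances to a single value. Whichever distance occurs in a heavy block, the lighter blocks can make up the difference.

**Lemma 3.** *There is a real matrix $M$ indexed by the vertices of $\Delta_m$ that has unit diagonal, vanishes on distinct non-adjacent pairs, and satisfies $\operatorname{rank}M\le2^{-m}|\mathcal X|$.*

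*Proof.* Split a symbol into blocks in the following order: the $2r$ letters of $u$, then the two halves of $z_0$, then the two halves of $z_1$, and so on. Each block has a weight $\omega$, a set of distances $J$, and a matrix $B$ that fixes a subspace pointwise.

- For a letter of $u$, take $\omega=1$, $J=\{1\}$ and $B=I-\mathbf 1\mathbf 1^{\mathsf T}$. The subspace consists of the vectors in $\mathbb R^n$ with sum zero.
- For a half of $z_s$, take $\omega=2^s$, $J=[r:2r]$, and the matrix and subspace of Lemma 2.

In both cases $B=\sum_{j\in J}B_j$, where $B_j$ is supported on pairs at Hamming distance $j$.

Add the blocks one at a time. At each stage, let $F$ be the tensor product of the subspaces of the blocks added so far. Call an integer $v$ *reachable* if some matrix $N_v$, indexed by the product of these block alphabets, is supported on pairs at weighted distance $v$ and fixes $F$ pointwise. Before any block is added, $0$ is reachable. Adding a block obeys two rules.

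(a) A reachable $v$ remains reachable, using $I\otimes N_v$.

(b) If $v-\omega j$ was reachable for every $j\in J$, then $v$ becomes reachable, using

$$N=\sum_{j\in J}B_j\otimes N_{v-\omega j}.$$

Indeed, every term is supported at weighted distance $v$. For $f$ in the subspace of the new block and $g$ in the previous $F$,

$$N(f\otimes g)=\sum_{j\in J}B_jf\otimes g=Bf\otimes g=f\otimes g .$$

After the letters of $u$, the two rules make all of $[0:2r]$ reachable. Suppose that all of $2^s[0:2r]$ is reachable just before $z_s$ is added. The first half of $z_s$ adds $2^s[2r:3r]$ by (b), so all of $2^s[0:3r]$ is reachable. The second half adds $2^s[2r:4r]$, so all of $2^s[0:4r]$ is reachable. This set contains $2^{s+1}[0:2r]$. By induction, $D=2^S\cdot2r$ is reachable at the end.

Put $M=I-N_D$. It has the required diagonal and support, and it vanishes on $F$. The relative codimension of a tensor product is at most the sum of the relative codimensions of its factors. Therefore

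$$\frac{\operatorname{rank}M}{|\mathcal X|}\le\frac{2r}n+2S\cdot2e^{-r/4}=40m\,2^{-8m}+32m\,e^{-5m}\le2^{-m}.$$

In the last step each term is at most $2^{-m-1}$, because $80m\le128^m$ and $64m\le(e^5/2)^m$. ∎

**Lemma 4.** *Let $T=(T_{xx'})_{x,x'\in\mathcal X^t}$ be a complex block matrix with $T_{xx'}=0$ whenever $x,x'$ are adjacent in the $t$-th AND power of $\Delta_m$. Then*

$$\frac1{|\mathcal X|^t}\sum_x\operatorname{rank}T_{xx}\le2^{-mt}\operatorname{rank}T .$$

*Proof.* Multiply each block $T_{xx'}$ by the scalar $M^{\otimes t}(x,x')$. Off the diagonal, this scalar is nonzero only on edges of the AND power. The resulting matrix is therefore block diagonal with blocks $T_{xx}$.

Now write $M^{\otimes t}$ as a sum of $(\operatorname{rank}M)^t$ matrices of rank one. Multiplying $T$ blockwise by one of them only rescales rows and columns. Hence $\sum_x\operatorname{rank}T_{xx}\le(\operatorname{rank}M)^t\operatorname{rank}T$, and Lemma 3 applies. ∎

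*Proof of Theorem 1.* Tensor powers of the scheme in Lemma 1 give both upper bounds. For the converse, take a scheme of dimension $d$ and put $T_{xx'}=\rho_x\rho_{x'}$. The matrix $T$ factors through $\mathbb C^d$, so its rank is at most $d$. Each $T_{xx}$ is nonzero. Lemma 4 gives $1\le2^{-mt}d$. ∎

Two general facts put the theorem in context. The first is that block coding never reduces the leakage rate. Multiplicativity results of this kind are the subject of [11], and we claim no novelty for it. Appendix B gives a short proof.

**Proposition 1.** *For every $\Gamma$ and $t$, $\Sigma(\Gamma_t)=\Sigma(\Gamma)^t$. Hence $\mathcal L_q(\Gamma)=\log\Sigma(\Gamma)$.*

The second, proved in Appendix C, limits what schemes like that of Lemma 1 can achieve.

**Proposition 2.** *If $\Gamma$ has a valid pure-state scheme of length one with leakage $L$, then $\mathcal R_q(\Gamma)\le\log\chi(\Gamma)\le23\cdot2^L$.*

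**Remark 1.** We note the following consequences and limits.

1) By Theorem 1 and Proposition 2, $\log\chi_f(\Delta_m)=\Theta(m)$. On this source, quantum codewords improve compression by at most a constant factor, but they reduce leakage exponentially.

2) The AND power describes a receiver who learns an edge containing each symbol and must recover the whole sequence [3]. Theorem 1 therefore gives the same separation for zero-error source coding with side information.

3) Applying Lemma 4 to projectors shows that the projective rank [21] of $\Delta_m$ is at least $2^m$, whereas $\Sigma(\Delta_m)\le780m$.

4) Exact orthogonality matters. The $j$ heaviest summands of (3) have total dimension $4rj$ and carry all but $2^{-j}$ of the squared norm.

5) We do not determine whether mixed states allow a gap larger than exponential.

## IV. Extensions on the Separation: Trade-off and Shared Entanglement

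### A. The Compression–Leakage Trade-off

For $\Delta_m$, the low-leakage scheme also has nearly the best rate, up to a constant factor. We now give the encoder a second, classical option. Let $\Delta_{m,k}$ have vertex set $\mathcal X\times[k]$. Join $(x,c)$ and $(x',c')$ when $x,x'$ are adjacent in $\Delta_m$ and $c\ne c'$.

The encoder may send $c$, or it may ignore $c$ and send $\psi_x$. Thus

$$\mathcal R_q(\Delta_{m,k})\le\log k,\qquad\mathcal L_q(\Delta_{m,k})\le\log m+10. \tag{4}$$

The following theorem, proved in Appendix D, limits how far the two advantages can be combined.

**Theorem 2.** *Let $2\le k\le2^m$. Every valid scheme for $\Delta_{m,k}$, of any length $t$ and rate $R$, satisfies*

$$\frac{L(\rho)}t\ge\Big(1-\frac Rm\Big)\log k-1 .$$

**Corollary 1.**

1) *Let $m\ge2^{12}$ and $k=m^4$. Then $\mathcal R_q\le4\log m$, but every valid scheme that leaks at most $\mathcal L_q+1$ bits per symbol has rate at least $m/2$.*

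2) *Let $m$ be even and $k=2^{m/2}$. Then $\mathcal L_q\le\log m+10$, but every valid scheme of rate at most $\mathcal R_q+1$ leaks at least $m/4-3/2$ bits per symbol.*

*Proof.* In the first case, (4) and Theorem 2 give $4(1-R/m)\log m\le\log m+12\le2\log m$. In the second case, substitute $R\le m/2+1$ in Theorem 2. ∎

### B. Compression for the Case of Shared Entanglement

Now let the sender and receiver share a pure state, and let $\tau$ be the receiver's marginal. Given $x\in\mathcal X^t$, the sender measures its share and transmits the outcome $y$, a word from a finite prefix-free set $\mathcal Y\subset\{0,1\}^*$. The receiver is left with a subnormalized state $\rho_x^y$, whose trace is the probability of $y$. A valid code is described by

$$\rho_x^y\succeq0,\qquad\sum_y\rho_x^y=\tau,\qquad\rho_x^y\rho_{x'}^y=0\ \text{ for all }y\text{ and all adjacent }x,x' . \tag{5}$$

Every such family can be realized by measurements on a purification of $\tau$ [22]. The *cost* of the code is its worst-case expected length, $\max_x\sum_y|y|\operatorname{tr}\rho_x^y$. Let $\ell_t(\Gamma)$ be the infimum of the cost over all valid codes and all shared states.

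**Theorem 3.**

1) *For every $\Gamma$ and $t$, we have $t\mathcal L_q(\Gamma)\le\ell_t(\Gamma)\le t\mathcal L_q(\Gamma)+3$.*

2) *For $\Delta_m$, every valid code using a maximally entangled state, of any dimension, has expected length at least $mt$ under the uniform source.*

3) *For $\Delta_m$, every valid code, with any finite-dimensional shared state, has $|\mathcal Y|\ge2^{mt}$.*

The proof is in Appendix E. Part 1 restores an equality between leakage and compression, as in [1], and gives rate at most $\log m+10$ for $\Delta_m$. By parts 2 and 3, any rate below $m$ needs both a non-maximally entangled state and codewords of variable length.

### C. Communication for the Case of Interaction

The *promise equality problem* of $\Delta_m$ gives $x$ to one party and $x'$ to the other. The two symbols are promised to be equal or adjacent, and the parties must decide which.

**Theorem 4.** *For the promise equality problem of $\Delta_m$:*

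1) *With a suitable finite-dimensional shared state, there is a one-way protocol that sends $\lceil\log m\rceil+11$ classical bits, never errs, and aborts with probability at most $1/e$.*

2) *Suppose that a two-way quantum protocol uses a maximally entangled state of any dimension. If it never answers "equal" on adjacent inputs, and answers "equal" with probability at least $1/2$ on equal inputs, then it exchanges at least $(m-1)/3$ qubits.*

The proof is in Appendix F. For inputs of $N=960m^2$ bits, the two costs are $O(\log N)$ and $\Omega(\sqrt N)$. The universality theorem of [13] therefore does not extend to promise problems with one-sided error, or with zero error and abort.

## Appendix A: Basic Notions

Two sequences are adjacent in the *OR power* of a graph if they are adjacent in some coordinate. They are adjacent in the *AND power* if they are distinct and are equal or adjacent in every coordinate. The AND power is a subgraph of the OR power. The chromatic number is denoted by $\chi$.

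The *projective rank* is the infimum of $d/h$ over assignments of rank-$h$ projectors on $\mathbb C^d$ to the vertices, such that adjacent vertices receive orthogonal projectors.

A *density operator* is a positive semidefinite operator of trace one. It is *pure* if its rank is one. A *measurement* is a family of positive semidefinite operators that sum to $I$. Up to local bases, a *maximally entangled state* is $\Phi_d=d^{-1/2}\sum_{i=1}^de_i\otimes e_i$. Its marginals are $I/d$.

## Appendix B: Proof of Proposition 1

It suffices to show that $\Sigma(\Gamma\vee\Gamma')=\Sigma(\Gamma)\Sigma(\Gamma')$ for the OR product of any two graphs. Tensor products give the upper bound.

For the lower bound, take a valid family $\rho_{x,v}\preceq\sigma$ for $\Gamma\vee\Gamma'$. By restricting to the support of $\sigma$, we may assume that $\sigma$ is invertible. Let $V_x$ be the span of the supports of $\rho_{x,v}$ over all $v$. Let $Q_x$ be the orthogonal projector onto $\sigma^{-1/2}V_x$, and put

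$$\sigma_x=\sigma^{1/2}Q_x\sigma^{1/2}.$$

This is the shorted operator of [23]. Its range is $V_x$, and $\sigma_x\preceq\sigma$.

The operator $\sigma^{-1/2}\rho_{x,v}\sigma^{-1/2}$ is at most $I$ and is supported in the range of $Q_x$. It is therefore at most $Q_x$, so $\rho_{x,v}\preceq\sigma_x$. For fixed $x$, the states $\rho_{x,v}$ form a valid scheme for $\Gamma'$. Hence $\operatorname{tr}\sigma_x\ge\Sigma(\Gamma')$.

If $x,x'$ are adjacent in $\Gamma$, then $V_x\perp V_{x'}$. The states $\sigma_x/\operatorname{tr}\sigma_x$ thus form a valid scheme for $\Gamma$, and each is at most $\sigma/\Sigma(\Gamma')$. It follows that $\operatorname{tr}\sigma\ge\Sigma(\Gamma)\Sigma(\Gamma')$. ∎

## Appendix C: Proof of Proposition 2

Let $\psi_x\psi_x^*\preceq\sigma$ with $\operatorname{tr}\sigma=2^L$. Let $\Pi$ project onto the eigenspaces of $\sigma$ with eigenvalue above $1/4$. Then $\operatorname{rank}\Pi\le4\cdot2^L$ and $\|(I-\Pi)\psi_x\|\le1/2$. For adjacent $x,x'$,

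$$\|\Pi\psi_x-\Pi\psi_{x'}\|^2=2-\|(I-\Pi)(\psi_x-\psi_{x'})\|^2\ge1 .$$

The range of $\Pi$ has real dimension at most $8\cdot2^L$. By the usual volume bound, its unit ball is covered by at most $7^{8\cdot2^L}$ balls of radius $1/3$. Color $x$ by a ball containing $\Pi\psi_x$. This is a proper coloring, and $8\log7<23$. Sending the color of each symbol is a valid scheme. ∎

## Appendix D: Proof of Theorem 2

Write the states as $\rho_{x,c}$, with $x\in\mathcal X^t$ and $c\in[k]^t$. Their dimension is $d=2^{tR}$. Let $\pi(c,c')$ be the fraction of sequences $x$ for which $\rho_{x,c}\rho_{x,c'}\ne0$.

Fix $c\ne c'$, and let $J$ be the set of coordinates where they differ. Fix the coordinates of $x$ outside $J$, and let $x'$ have the same values there. Consider the block matrix

$$T_{x_J,x'_J}=\rho_{x,c}\,\rho_{x',c'} .$$

Its rank is at most $d$. If $x_j,x'_j$ are adjacent for some $j\in J$, then $(x_j,c_j)$ and $(x'_j,c'_j)$ are adjacent in $\Delta_{m,k}$, and the block vanishes. Apply Lemma 4 with length $|J|$, and average over the fixed coordinates. This gives $\pi(c,c')\le d\,2^{-m|J|}$.

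Put $\theta=(\log k)/m\in(0,1]$. Since $\min\{1,a\}\le a^\theta$, we obtain

$$\pi(c,c')\le d^\theta k^{-d_H(c,c')},$$

which also holds for $c=c'$. Summing over all ordered pairs,

$$\sum_{c,c'}\pi(c,c')\le k^td^\theta\Big(1+\frac{k-1}k\Big)^t\le k^td^\theta2^t .$$

Hence there is an $x$ for which at most $k^td^\theta2^t$ ordered pairs $(c,c')$ have non-orthogonal states, counting the pairs with $c=c'$. By Turán's theorem, at least $k^t/(d^\theta2^t)$ of the states $\rho_{x,c}$ are pairwise orthogonal. Therefore $L(\rho)\ge t\log k-\theta tR-t$. ∎

## Appendix E: Proof of Theorem 3

*Part 1, lower bound.* Given a code (5) of cost $\ell$, put

$$\tilde\rho_x=\bigoplus_y2^{-|y|}\rho_x^y,\qquad\tilde\sigma=\bigoplus_y2^{-|y|}\tau .$$

Then $\tilde\rho_x\preceq\tilde\sigma$. Kraft's inequality gives $\operatorname{tr}\tilde\sigma\le1$, and Jensen's inequality gives $\operatorname{tr}\tilde\rho_x\ge2^{-\ell}$. After normalization, the $\tilde\rho_x$ form a valid scheme dominated by $2^\ell\tilde\sigma$. By Proposition 1, $\ell\ge\log\Sigma(\Gamma_t)=t\mathcal L_q$.

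*Part 1, upper bound.* We use rejection sampling on shared states, as in [24]. Let $b=\lfloor t\mathcal L_q\rfloor+1$. Since $2^b>\Sigma(\Gamma_t)$, there is a valid scheme with $\rho_x\preceq\sigma$ and, after scaling $\sigma$ up, $\operatorname{tr}\sigma=2^b$. We have the decomposition

$$2^{-b}\sigma=2^{-b}\rho_x+2^{-b}(\sigma-\rho_x).$$

By measuring a purification of $2^{-b}\sigma$, the sender can therefore leave exactly $\rho_x$ with the receiver with probability $2^{-b}$, and it knows when this happens.

Share $g$ groups of $2^b$ copies of the purification. Each group contains no success with probability at most $1/e$. If the first success occurs in group $i$, the sender transmits $1^{i-1}0$ followed by $b$ bits giving its position. If all copies fail, it transmits $1^g$ followed by a fixed-length description of $x$.

These words are prefix-free. The code is valid, because each word either names $x$ or points to a tensor factor in state $\rho_x$. Its expected length is at most

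$$b+\frac e{e-1}+e^{-g}\lceil t\log|\mathcal X|\rceil .$$

For large $g$ this is at most $b+2\le t\mathcal L_q+3$.

*Parts 2 and 3.* Restrict to the support of $\tau$, and let $d$ be its dimension. For each $y$, Lemma 4 applied to $T_{xx'}=\rho_x^y\rho_{x'}^y$ gives

$$\frac1{|\mathcal X|^t}\sum_x\operatorname{rank}\rho_x^y\le2^{-mt}d. \tag{6}$$

If $\tau=I/d$, then $\operatorname{tr}\rho_x^y\le(\operatorname{rank}\rho_x^y)/d$. By (6), every word has probability at most $2^{-mt}$ under the uniform source. The entropy of the message, and hence its expected length, is at least $mt$.

For arbitrary $\tau$, (5) implies $\sum_y\operatorname{rank}\rho_x^y\ge d$ for every $x$. Summing (6) over $y$ gives $|\mathcal Y|\ge2^{mt}$. ∎

## Appendix F: Proof of Theorem 4

*Part 1.* Take $b=\lceil\log m\rceil+10$, so that $2^b\ge780m$. Run one group of the procedure in Appendix E for the scheme of Lemma 1. The sender transmits the position of a success or an abort symbol, using $b+1$ bits. It aborts with probability at most $1/e$. Otherwise, the receiver holds $\psi_x$ and measures the projector onto $\psi_{x'}$. The result is always correct.

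*Part 2.* We use the Yao–Kremer decomposition, as in the rank bounds of Buhrman and de Wolf [25]. Write a protocol that exchanges $q$ qubits as a sequence of local isometries and qubit transfers, followed by a local projective measurement.

A qubit transfer is the operator $\sum_{a\in\{0,1\}}\langle a|\otimes|a\rangle$, a sum of two products of local contractions. The component of the final state on which the answer is "equal" is therefore

$$\sum_{h\in\{0,1\}^q}\big(A_h(x)\otimes B_h(x')\big)\Phi_d ,$$

where all $A_h(x)$ and $B_h(x')$ have operator norm at most one. Viewed as a matrix, this vector is

$$T_{xx'}=d^{-1/2}\sum_hA_h(x)B_h(x')^{\mathsf T}.$$

Its squared Frobenius norm is the probability of answering "equal". Hence $T_{xx'}=0$ for adjacent inputs. The whole block matrix $T$ has rank at most $2^qd$.

Each block has operator norm at most $2^qd^{-1/2}$, so

$$\frac12\le\|T_{xx}\|_F^2\le\frac{4^q}d\operatorname{rank}T_{xx}.$$

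Lemma 4 now gives $d/(2\cdot4^q)\le2^{-m}2^qd$. Thus $q\ge(m-1)/3$. ∎
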